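# A short stability proof for a state and input constrained model reference adaptive controller

Claude

*Autonomous unpublished manuscript*

**Summary.** Chattopadhyay, Sukumar and Natarajan designed an adaptive controller under which an uncertain single-input linear plant tracks a modified target while obeying given state and input bounds. Their theorem assumes matching conditions with known gain bounds, a stable target with a suitably bounded reference, admissible initial data, and a feasibility inequality along the trajectory. This article gives a shorter proof of all its conclusions. Every switch in the controller is a nearest-point map onto a convex set, so one elementary inequality replaces the case analyses. One integral estimate then gives both the state bound and convergence. The initial estimate of the reference gain must have the known sign of the true gain. The original proof uses this tacitly, and we show that the theorem fails without it.

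**Keywords:** model reference adaptive control, state constraint, input constraint, convex projection.

## 1 Introduction

A controller for an uncertain plant often has to keep the state in a safe region while using an actuator of limited range. Classical model reference adaptive control (MRAC) [1] achieves tracking but enforces neither restriction. State bounds can be imposed through barrier Lyapunov functions [2–4]. Saturation can be accommodated by altering the error or the reference model [5, 6], an idea related to the realizable reference of anti-windup design [7]. Controllers that address both restrictions appear in [8, 9].

The work closest to this article is that of Chattopadhyay, Sukumar and Natarajan [10]. They combine a barrier function with a modified reference, under a feasibility inequality that involves only known or measured quantities. Their main result is [10, Theorem 2], and we know of no proof of it other than theirs.

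That proof first treats the unsaturated loop, checking eight cases of the update laws, and twice asks the reader to repeat the argument for the modified loop. It bounds the modified reference by four inequalities for each sign of the reference gain. It refers convergence to Barbalat's lemma and a signal chasing argument that is not written out. A further differential equation handles large input bounds.

This article answers two questions about that theorem.

1. *Can it be proved without following the branches of the controller?* Yes. The saturation and both update laws are nearest-point maps, and inequality (1.1) below treats all their branches and both signs at once. We make the Lyapunov computation once, for an arbitrary reference signal, so it applies to the saturated loop as it stands. Its integrated form gives the state bound and convergence in a few lines.

2. *What does the feasibility inequality express?* It says that two intervals meet: the inputs that the actuator can deliver, and the inputs that an admissible reference can request. This gives the bound on the modified reference immediately, and shows that the inequality is also necessary for that bound.

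The controller and the Lyapunov function are those of [10]. The projection inequality for update laws is standard [1, 11], as is their description by tangent cones; see [12] for a recent use in MRAC. Deducing convergence from an integral bound and a derivative bound is also standard [9, 13], and our estimate is a simple instance of the direct approach to Barbalat's lemma in [14]. What we add is the interval argument and the reduction of the whole proof to these few steps.

The conclusions of [10, Theorem 2] are derived without any external result. An existence theorem [15] is used only to show that solutions exist for all time, which [10] takes for granted.

Section 2 fixes the setting. Section 3 proves the estimate for an arbitrary reference signal. Section 4 proves the main theorem and extends it to a matched nonlinear term. Section 5 shows that the sign condition is needed, and Section 6 concludes.

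*Notations:* $\|\cdot\|$ is the Euclidean norm, and $\lambda_{\min},\lambda_{\max}$ are the extreme eigenvalues of a symmetric matrix. For a nonempty closed convex set $C$, let $\Pi_C(v)$ be the point of $C$ nearest to $v$. If $p=\Pi_C(v)$, then

$$
(v-p)^\top(c-p)\le 0\qquad\text{for all } c\in C, \tag{1.1}
$$

because $s\mapsto\|p+s(c-p)-v\|^2$ attains its minimum over $[0,1]$ at $s=0$.

## 2 Problem Statement

The plant and the target system are

$$
\dot X=AX+B\lambda u^s,\qquad X(0)=X_0, \tag{2.1}
$$

$$
\dot X_m=A_mX_m+B_mf,\qquad X_m(0)=X_{m_0}. \tag{2.2}
$$

Both states lie in $\mathbb R^n$. The applied input $u^s$ and the continuous reference $f$ are scalar. The designer knows $B$, the target system and the sign of the scalar $\lambda$, but neither $A$ nor $|\lambda|$.

**Assumption 1.** *For some $K\in\mathbb R^n$ and $l\in\mathbb R$ we have $A_m-A=B\lambda K^\top$ and $B_m=B\lambda l$. Positive constants $M_K,m_l,M_l$ with $\|K\|\le M_K$ and $m_l\le|l|\le M_l$ are known.*

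**Assumption 2.** *The matrix $A_m$ is Hurwitz. We fix symmetric positive definite $P,Q$ with $A_m^\top P+PA_m=-Q$.*

As in [10], the sign of $l$ is known from $B_m=B\lambda l$. Two constants $M_x,M_u>0$ specify the constraints.

**State constraint:** $\|X(t)\|<M_x$ for all $t\ge0$.

**Input constraint:** $|u^s(t)|\le M_u$ for all $t\ge0$.

**Problem 1.** *Show that, under the hypotheses of [10], the controller proposed there meets both constraints and makes $X$ track a modified target, which approaches $X_m$ as $M_u$ grows.*

## 3 MRAC under state constraint

Let $0<T\le\infty$, and let $r$ be any bounded continuous scalar signal on $[0,T)$. It may be generated by feedback. We drive the target and the plant by

$$
\dot X_m^s=A_mX_m^s+B_mr,\quad X_m^s(0)=X_{m_0},\qquad u^s=\hat K^\top X+\hat l\,r, \tag{3.1}
$$

where $\hat K,\hat l$ are estimates of $K,l$. Put $E^s=X-X_m^s$, $\tilde K=\hat K-K$ and $\tilde l=\hat l-l$. Assumption 1 gives

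$$
\dot E^s=A_mE^s+\frac{w}{l}B_m,\qquad w=\tilde K^\top X+\tilde l\,r. \tag{3.2}
$$

Fix $M_{x_m}\in(0,M_x)$, let $M_e=M_x-M_{x_m}$ and $M=M_e\sqrt{\lambda_{\min}(P)}$, and define

$$
z=\frac{E^{s\top}PE^s}{M^2},\qquad \mu=\frac{2\,\mathrm{Sign}(l)\,E^{s\top}PB_m}{M^2(1-z)^2}.
$$

Note that $\|E^s\|\le M_e\sqrt z$. The update laws are

$$
\dot{\hat K}=\Pi_{C_K}(-\Gamma_K\mu X),\qquad \dot{\hat l}=\Pi_{C_l}(-\Gamma_l\mu r), \tag{3.3}
$$

where $\Gamma_K,\Gamma_l>0$ and the closed convex cones of permitted velocities are

$$
\begin{aligned}
C_K&=\{v\in\mathbb R^n:\ \hat K^\top v\le0\text{ if }\|\hat K\|\ge M_K\},\\
C_l&=\{v\in\mathbb R:\ \hat lv\le0\text{ if }|\hat l|\ge M_l,\ \text{ and }\ \hat lv\ge0\text{ if }|\hat l|\le m_l\}.
\end{aligned}
$$

These are the laws (4.6)–(4.7) of [10], with $\mu=\mu^s$ and $r=f+g$. Indeed, a permitted velocity is left unchanged. Any other velocity is multiplied by $I-\hat K\hat K^\top/\|\hat K\|^2$ in the first law and replaced by $0$ in the second. (If $m_l=M_l$, the branches printed in [10] overlap, and (3.3) keeps $\hat l$ constant.)

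The initial data are required to satisfy

$$
\|\hat K(0)\|\le M_K,\qquad m_l\le\hat l(0)\,\mathrm{Sign}(l)\le M_l,\qquad z(0)<1. \tag{3.4}
$$

Solutions are locally absolutely continuous and satisfy the equations almost everywhere. We follow them on intervals $[0,T)$ on which the controller is defined, so that $z<1$. Theorem 1 will show that they cannot approach $z=1$.

**Lemma 1.** *Under Assumptions 1 and 2 and (3.4), every solution satisfies $\|\hat K\|\le M_K$ and $m_l\le\hat l\,\mathrm{Sign}(l)\le M_l$. Moreover, almost everywhere,*

$$
\Gamma_K^{-1}\tilde K^\top\dot{\hat K}+\Gamma_l^{-1}\tilde l\,\dot{\hat l}\le-\mu w. \tag{3.5}
$$

*Proof.* By the definition of the cones, $\|\hat K\|^2$ and $\hat l^2$ cannot increase while above $M_K^2$ and $M_l^2$ respectively, and $\hat l^2$ cannot decrease while below $m_l^2$. So the initial bounds persist, and $\hat l$ keeps its sign by continuity.

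Thus $\hat K$ and $K$ lie in the same ball, and $\hat l$ and $l$ lie in the same interval. It follows that $-\tilde K\in C_K$ and $-\tilde l\in C_l$. If $C$ is a closed convex cone, $d\in C$ and $p=\Pi_C(v)$, then (1.1) with $c=p+d$ gives $-d^\top p\le-d^\top v$. Apply this to (3.3) with $d=-\tilde K/\Gamma_K$ and with $d=-\tilde l/\Gamma_l$, and add. ∎

The Lyapunov function of [10], increased by the constant $1$, is

$$
V=\frac1{1-z}+\frac1{2|l|}\left(\frac{\|\tilde K\|^2}{\Gamma_K}+\frac{\tilde l^{\,2}}{\Gamma_l}\right).
$$

**Theorem 1.** *Let Assumptions 1 and 2 and (3.4) hold. Consider a solution of (2.1), (3.1), (3.3) on $[0,T)$ along which $r$ is bounded and continuous and $\|X_m^s\|\le M_{x_m}$. Then:*

1. *$z\le1-1/V(0)$ and $\|X\|\le M_{x_m}+M_e\sqrt{1-1/V(0)}<M_x$ on $[0,T)$;*
2. *if $T=\infty$, then $E^s(t)\to0$ as $t\to\infty$.*

*(Proof of statement 1:)* Let $\alpha=\lambda_{\min}(Q)/\lambda_{\max}(P)$. By (3.2), Assumption 2 and $0<1-z\le1$,

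$$
\frac{d}{dt}\,\frac1{1-z}=-\frac{E^{s\top}QE^s}{M^2(1-z)^2}+\frac{\mu w}{|l|}\le-\alpha z+\frac{\mu w}{|l|}.
$$

Adding (3.5) divided by $|l|$ gives $\dot V\le-\alpha z$. Hence

$$
\frac1{1-z(t)}+\alpha\int_0^tz(s)\,ds\le V(0),\qquad 0\le t<T. \tag{3.6}
$$

This bounds $z$ as claimed, and $\|X\|\le\|X_m^s\|+\|E^s\|\le M_{x_m}+M_e\sqrt z$. ∎

*(Proof of statement 2:)* By Lemma 1 and statement 1, every signal on the right of (3.2) is bounded. So $|\dot z|\le L$ almost everywhere for some $L>0$. Integrating $z(t+s)\ge z(t)-Ls$ over $0\le s\le z(t)/L$ gives

$$
\frac{z(t)^2}{2L}\le\int_t^\infty z(s)\,ds.
$$

The right side tends to $0$ by (3.6). Hence $z\to0$, and so $E^s\to0$. ∎

## 4 MRAC under state and input constraints

Let $U=[-M_u,M_u]$. The controller of [10] consists of (3.1) and (3.3) with

$$
r=f+g,\qquad g=\frac{\Pi_U(u)-u}{\hat l},\qquad u=\hat K^\top X+\hat lf. \tag{4.1}
$$

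Since $\Pi_U$ is saturation at $\pm M_u$, this $g$ is the three-branch function in [10, (4.10)]. It is defined and continuous wherever $\hat l\ne0$. Substitution in (3.1) gives

$$
u^s=\Pi_U(u). \tag{4.2}
$$

The two remaining assumptions are as follows.

**Assumption 3.** *There is $f_M>0$ such that every continuous reference bounded in magnitude by $f_M$ gives $\|X_m(t)\|\le M_{x_m}$ for all $t\ge0$ in (2.2).*

**Assumption 4.** *Throughout its interval of existence, the solution under consideration satisfies*

$$
M_u\ge|\hat K^\top X|-\hat l\,\mathrm{Sign}(l)\,f_M. \tag{4.3}
$$

In [10], Assumption 3 is imposed for every $M_{x_m}<M_x$. We need it only for the value already fixed.

**Lemma 2.** *At any instant at which $|f|\le f_M$ and $\hat l\,\mathrm{Sign}(l)>0$, inequality (4.3) holds if and only if $|f+g|\le f_M$.*

*Proof.* Let

$$
J=\{\hat K^\top X+\hat l\rho:\ |\rho|\le f_M\},
$$

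the interval with center $\hat K^\top X$ and radius $|\hat l|f_M$. Then $u\in J$, and $|f+g|\le f_M$ means that $u^s\in J$. Inequality (4.3) says that the distance between the centers of $J$ and $U$ is at most the sum of their radii, that is, $J\cap U\neq\emptyset$.

If $c\in J\cap U$, then (1.1) and (4.2) give $(u-u^s)(c-u^s)\le0$. So $u^s$ lies between the points $u$ and $c$ of $J$, and hence in $J$. Conversely, if $u^s\in J$, then $u^s\in J\cap U$. ∎

We can now prove [10, Theorem 2]. A solution is called *maximal* if it has no extension to a longer interval. In particular, every solution on $[0,\infty)$ is maximal.

**Theorem 2.** *Let Assumptions 1–3 and (3.4) hold, and let $f$ be continuous with $|f|\le f_M$. Consider a maximal solution of the closed loop (2.1), (3.1), (3.3), (4.1) that satisfies Assumption 4. This solution is defined on $[0,\infty)$, and:*

1. *$|f(t)+g(t)|\le f_M$ for all $t\ge0$;*
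2. *$\|\hat K(t)\|\le M_K$ and $m_l\le|\hat l(t)|\le M_l$ for all $t\ge0$;*
3. *$X(t)-X_m^s(t)\to0$ as $t\to\infty$;*
4. *$\|X(t)\|<M_x$ and $|u^s(t)|\le M_u$ for all $t\ge0$.*

*Moreover, let $E=X-X_m$ and $\tilde E=E-E^s$. If $M_u\ge M_KM_x+M_lf_M$, then $\tilde E\equiv0$. In particular, $\limsup_{t\to\infty}\|\tilde E(t)\|\to0$ as $M_u\to\infty$ with the other data fixed.*

*(Proof of statements 1, 2 and 4:)* We work on the interval of existence $[0,T)$. Lemma 1 gives statement 2 and the sign of $\hat l$. Lemma 2 then gives statement 1. For each $t<T$, apply Assumption 3 to the reference that equals $r$ on $[0,t]$ and $r(t)$ afterwards. This yields $\|X_m^s(t)\|\le M_{x_m}$. So Theorem 1 applies, and together with (4.2) it gives statement 4. ∎

*(Proof of statement 3:)* By Theorem 1 and Lemma 1, the solution stays in a compact set on which $z\le1-1/V(0)$ and $|\hat l|\ge m_l$. Its derivative is therefore bounded. If $T$ were finite, the solution would have a limit in that set as $t\to T$, and local existence (Remark 1) would extend it. Hence $T=\infty$, and Theorem 1 gives $E^s\to0$. ∎

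*(Proof of last statement:)* Statements 2 and 4 give $|u|\le M_KM_x+M_lf_M$, as also noted in [10]. If $M_u$ is at least this number, then $g\equiv0$. So $X_m^s$ and $X_m$ solve the same linear initial value problem, and $\tilde E=X_m^s-X_m\equiv0$. ∎

**Remark 1.** Local existence is not needed if, as in [10], one starts from a solution on $[0,\infty)$. It follows from Henry's theorem [15]; see also [16, Sections 4–5]:

*If $S\subset\mathbb R^d$ is closed and convex, with tangent cones $T_S(y)$, and $F$ is a continuous vector field near $y_0\in S$, then $\dot y=\Pi_{T_S(y)}(F(y))$, $y(0)=y_0$, has an absolutely continuous solution in $S$ on some interval $[0,\varepsilon)$.*

Take $y=(t,X,X_m^s,\hat K,\hat l)$, with $f(t)=f(0)$ for $t<0$. Let $S$ be the product of $\mathbb R^{1+2n}$ with the ball and the interval of Lemma 1. Its tangent cone is $\mathbb R^{1+2n}\times C_K\times C_l$, and the unprojected vector field is continuous where $z<1$ and $\hat l\ne0$.

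**Remark 2.** The offline test $M_u\ge M_KM_x-m_lf_M$ of [10, Remark 4] can replace Assumption 4. Indeed, $\|X(0)\|<M_x$. Suppose that $\|X\|$ first reaches $M_x$ at time $\tau$. On $[0,\tau)$, the test and Lemma 1 imply (4.3). Lemma 2, Assumption 3 and Theorem 1 then keep $\|X\|$ a fixed distance below $M_x$ on $[0,\tau)$, a contradiction. So $\|X\|<M_x$ throughout, and (4.3) always holds.

### 4.1 A matched nonlinear term

The same argument proves [10, Theorem 3]. Add $-B\lambda K_1^\top\Phi(X)$ to the right side of (2.1), where $\Phi$ is known and continuous and $\|K_1\|\le M_{K_1}$. Replace $\hat K^\top X$ by $\hat K^\top X+\hat K_1^\top\Phi(X)$ in (3.1), (4.1) and (4.3). Update $\hat K_1$ by the law for $\hat K$, with $\Phi(X),\Gamma_{K_1},M_{K_1}$ in place of $X,\Gamma_K,M_K$, starting from $\|\hat K_1(0)\|\le M_{K_1}$.

With $\tilde K_1=\hat K_1-K_1$, the signal $w$ gains the term $\tilde K_1^\top\Phi(X)$, and the left side of (3.5) gains $\Gamma_{K_1}^{-1}\tilde K_1^\top\dot{\hat K}_1$. Adding $\|\tilde K_1\|^2/(2|l|\Gamma_{K_1})$ to $V$ restores (3.6). In Lemma 2 only the center of $J$ changes, and $\Phi(X)$ is bounded whenever $X$ is. Thus global existence and statements 1–4 of Theorem 2 hold, together with $\|\hat K_1\|\le M_{K_1}$.

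## 5 Example

The statement in [10] asks only that $m_l\le|\hat l(0)|\le M_l$. Its proof, however, passes from $l>0$ to $\hat l\ge m_l$, and so uses the sign condition in (3.4). The designer can always meet this condition, since $\mathrm{Sign}(l)$ is known. The following example shows that no proof can avoid it.

**Example:** Let $n=1$, $A=A_m=-1$ and $B=B_m=\lambda=1$, so that $K=0$ and $l=1$. Take $X_0=X_{m_0}=0$, $P=1$, $Q=2$ and

$$
M_K=m_l=\tfrac12,\quad M_l=2,\quad f\equiv f_M=M_{x_m}=1,\quad M_x=7,\quad M_u=6.
$$

Then $M=6$ and Assumptions 1–3 hold. Start from $\hat K(0)=0$ and $\hat l(0)=-1$.

The first paragraph of the proof of Lemma 1 gives $|\hat K|\le\frac12$ and $-2\le\hat l\le-\frac12$. While $|X|<7$ we have $|u|<6$, so $g=0$ and

$$
\dot X=(\hat K-1)X+\hat l,\qquad X_m^s(t)=1-e^{-t}.
$$

Here $\dot X<0$ when $X\ge0$, and $\dot X\ge0$ when $X\le-4$. Hence $X$ stays in $[-4,0]$ and $|E^s|\le5<M$, so the solution continues for all time as in Section 4. The right side of (4.3) is at most $4$, so Assumption 4 holds.

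Every hypothesis printed in [10] is therefore met. Yet $X\le0$ while $X_m^s\to1$, so statement 3 fails.

## 6 Conclusions

We have proved the main theorem of [10] for the same controller, with the sign condition on $\hat l(0)$ made explicit. The proof applies the nearest-point inequality (1.1) to the update laws and to the saturation, and then uses the single estimate (3.6). It also gives a uniform margin in the state constraint, and shows that the feasibility inequality is equivalent to the bound on the modified reference. Lemma 2 relies on the order of the real line, so plants with several inputs would need a different argument at that step.
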